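# How much scrambling does the butterfly effect imply?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much tripartite information is forced on an $n$-qubit unitary channel by the decay of its infinite-temperature out-of-time-order (OTO) correlators. If the OTO average is at most $\epsilon$ for every pair of disjoint $k$-qubit subsystems, then, as $n\to\infty$ with $k$ and $\epsilon$ fixed, some partition of the inputs and outputs has $-I_3\ge 2\log_2(1/\epsilon)-o(1)$. This is optimal as a function of $\epsilon$: for every integer $N>1/\epsilon$ and large enough $k$, there are such channels with $-I_3\le 2\log_2N+o(1)$ for all partitions. A far stronger butterfly effect gains at most a constant factor. For arbitrarily large $n$ we construct spatially nonlocal channels in which every OTO correlator of traceless, unit-norm operators on up to $n/5$ qubits is at most $\epsilon$, while $-I_3=O(\log(2/\epsilon))$ for all $4^n$ partitions. Finally, nearly minimal OTO averages for all two-qubit inputs force about $\log_2\log_2 n$ bits of operator entanglement across a random cut, and this is also optimal.

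## 1 Introduction

A unitary channel $U$ on $n$ qubits can be said to hide information in two senses. Simple operators may evolve so that they fail to commute with other simple operators, which is the butterfly effect. Or information about the input may be stored nonlocally in the output, which is scrambling. Divide the input qubits into sets $A,B$ and the output qubits into sets $C,D$, and write $a=|A|$ and $d=|D|$. The butterfly effect is measured by the OTO average

$$
F(A,D)=4^{-a-d}\sum_{P,Q}\tau\big(U^\dagger QU\,P\,U^\dagger QU\,P\big), \tag{1}
$$

where $\tau=2^{-n}\,\mathrm{tr}$ and $P,Q$ run over the Pauli strings on $A,D$. Scrambling is measured by the tripartite information of the channel regarded as a state,

$$
-I_3=2a-I(A:C)-I(A:D). \tag{2}
$$

Hosur, Qi, Roberts and Yoshida [1] introduced the second diagnostic and related it to the first. With logarithms in base two, they proved

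$$
I(A:C)\le 2a+\log F(A,D). \tag{3}
$$

So if $F(A,C)$ and $F(A,D)$ are at most $\epsilon$, then

$$
-I_3\ge 2\log(1/\epsilon)-2a. \tag{4}
$$

This is the sense in which the butterfly effect implies scrambling. Since $F\ge4^{-a}$, Eq. (4) never certifies more than $\log(1/\epsilon)$ bits. A Haar-random channel, in contrast, has $-I_3=n-O(1)$ for equal subsystems.

Eq. (4) uses only one partition. In a chaotic system the correlators decay for all subsystems at once, and one might hope that these many constraints add up to an extensive $I_3$, at least somewhere. In this paper we therefore study

$$
K(U)=\max_{A,\,C}\,(-I_3),
$$

where the maximum is over all $4^n$ ways of dividing the input and output qubits.

Several separations between diagnostics of chaos are known. Ding, Hayden and Walter [2] showed that $I_3$ vanishes exactly when the channel only routes information, and that a nearly maximal $-I_3$ need not give nearly minimal OTO averages. Dowling, Kos and Modi [3] separated OTO decay from the entanglement of Heisenberg operators. Closest to our question, Harrow, Kong, Liu, Mehraban and Shor [4] showed that in random circuits on graphs with a bottleneck, single-site OTO correlators saturate long before the entanglement across the bottleneck does. Their bound concerns that particular cut, and so does not limit $K(U)$.

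Our first result is that the term $2a$ can be removed from (4), provided $n$ is large and we may choose the partition. For fixed $k$ and $\epsilon$,

$$
F(A,D)\le\epsilon\ \text{ for all disjoint }A,D\text{ of size }k\quad\Longrightarrow\quad K(U)\ge2\log(1/\epsilon)-o(1). \tag{5}
$$

This at least doubles the number of bits certified, and it is the most that follows from $\epsilon$ alone. For every integer $N>1/\epsilon$ and large enough $k$, a superposition of $N$ qubit permutations satisfies the hypothesis and has $K(U)\le2\log N+o(1)$.

Next, we strengthen the hypothesis from averages to individual operators of extensive size. We construct channels, with $n$ arbitrarily large, such that

$$
\big|\tau(U^\dagger VU\,W\,U^\dagger VU\,W)\big|\le\epsilon\qquad\text{and}\qquad K(U)=O\big(\log(2/\epsilon)\big), \tag{6}
$$

for *all* traceless $V,W$ of norm at most one, each supported on *any* $n/5$ qubits. The constant does not depend on $n$. These channels are powers of a single Floquet operator, which has a circuit of linear size and logarithmic depth on all-to-all connected qubits with ancillas.

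Finally, the butterfly effect does force one quantity to diverge with $n$. If the OTO average between each pair of qubits and its complement is within $\epsilon$ of its minimum, then the mean operator entanglement across a random cut is at least

$$
\big(1-O(\sqrt\epsilon)\big)\log\log n-O(1). \tag{7}
$$

For fixed $\epsilon$, there are such channels with at most $\log\log n+O(1)$ bits across every cut.

The paper is organized as follows. In §2 we bound the tripartite information of superposed permutations and give two examples. In §3 we prove (5). In §4 we construct the Floquet model behind (6), and in §5 we treat operator entanglement. We discuss the scope of the results in §6. Four technical proofs are placed in the Appendices.

## 2 Superpositions of swap channels

### 2.1 Setup

All entropies refer to the pure state $|U\rangle=(I\otimes U)|\mathrm{EPR}\rangle^{\otimes n}$. Its inputs are jointly maximally mixed, and so are its outputs. Hence (2) can also be written

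$$
-I_3=S_{AC}+S_{AD}-n. \tag{8}
$$

Inputs and outputs are both labeled by the sites $1,\dots,n$. We call $A$ and $D$ disjoint when they share no site.

We write $\|O\|$ for the operator norm, and set $\|O\|_2^2=\tau(O^\dagger O)$ and $\|O\|_1=\tau|O|$. Let $\mathcal P_Y$ be the orthogonal projection onto operators supported in $Y$. It is the average of conjugation by the Pauli strings on the complement of $Y$. Performing either sum in (1) gives

$$
F(A,D)=4^{-a}\sum_{P}\|\mathcal P_C(UPU^\dagger)\|_2^2=4^{-d}\sum_{Q}\|\mathcal P_B(U^\dagger QU)\|_2^2. \tag{9}
$$

In particular, enlarging $A$ or $D$ cannot increase $F$.

### 2.2 Tripartite information of a superposition

By a *swap channel* we mean a permutation of the qubits multiplied by single-qubit unitaries. Swap channels form a group, and each has $I_3=0$ for every partition. A *fixed site* of a swap channel is a fixed point of its permutation.

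**Lemma 1.** *Let $h$ be a swap channel with at most $f$ fixed sites, and let $Z$ be a set of sites. Then $\|\mathcal P_{Z^c}h\|\le2^{-(|Z|-f)/2}$. Consequently, if $O$ acts trivially on $Z$, then $|\tau(Oh)|\le\|O\|\,2^{-(|Z|-f)/2}$.*

*Proof.* Trace out the sites of $Z$ one at a time. Tracing out a site that is not fixed removes it from its cycle and leaves a swap channel. Tracing out a fixed site leaves a swap channel times a number of modulus at most $2$. The second case occurs once for each cycle of $h$ contained in $Z$, and there are at most $(|Z|+f)/2$ such cycles. Dividing by $2^{|Z|}$ gives the claim. ∎

The entanglement of a superposition is not in general close to the average over its branches [5]. Approximate linearity is familiar, however, for holographic states [6]. For swap channels the following one-sided version holds across every cut.

**Lemma 2.** *Let $U=\sum_{x=1}^Nc_xh_x$ be unitary, where $|c_x|^2=1/N$ and the $h_x$ are swap channels with $|\tau(h_x^\dagger h_y)|\le\delta$ for $x\ne y$. Then*

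$$
K(U)\le2\log N+2nN\delta .
$$

*Proof.* Fix a partition. The state $|h_x\rangle$ consists of $n$ maximally entangled pairs. If $s_x$ of them cross the cut $AC|BD$, then the other $n-s_x$ cross $AD|BC$.

Order the branches so that $s_1\le\dots\le s_N$. Let $\Pi_j$ be the projector on $AC$ onto the span of the supports of the reduced states of $|h_1\rangle,\dots,|h_j\rangle$, and let $\Pi_0=0$. Then $\Pi_j-\Pi_{j-1}$ has rank at most $2^{s_j}$. Let $p_j$ be its expectation in $|U\rangle$, so that $\sum_jp_j=1$. Since $\Pi_j$ fixes the first $j$ branches,

$$
\sum_{i>j}p_i=\big\|(1-\Pi_j)|U\rangle\big\|^2\le\Big\|\sum_{x>j}c_x|h_x\rangle\Big\|^2\le\frac{N-j}{N}+N\delta .
$$

Summation by parts gives $\sum_jp_js_j\le\bar s+nN\delta$, where $\bar s$ is the mean of the $s_x$. Dephasing between the subspaces $\Pi_j-\Pi_{j-1}$ cannot lower the entropy, so

$$
S_{AC}\le H(p)+\sum_jp_js_j\le\log N+\bar s+nN\delta .
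$$

The same argument gives $S_{AD}\le\log N+n-\bar s+nN\delta$. The terms $\bar s$ cancel in (8). ∎

### 2.3 Examples

#### Four branches

For odd $n$, the operators $X^{\otimes n},Y^{\otimes n},Z^{\otimes n}$ anticommute, so

$$
U=\tfrac12\big(I+iX^{\otimes n}+iY^{\otimes n}+iZ^{\otimes n}\big) \tag{10}
$$

is unitary. Lemma 2 gives $K(U)\le4$.

A single-site Pauli operator $P\neq I$ commutes with exactly two branches, so the diagonal terms of $UPU^\dagger$ cancel. Each remaining term acts nontrivially on every other site. By (9), $F(A,D)=1/4$ for any two distinct single sites. This is the least possible value, well below the Haar value $7/16$. The channel (10) thus saturates (5) for $k=1$ and $\epsilon=1/4$.

#### $N$ branches

Let $N\ge2$ divide $n$, and let $g$ permute the qubits in $n/N$ cycles of length $N$. Define

$$
U=\sum_{x\in\mathbb Z_N}c_x\,g^x,\qquad c_x=N^{-1/2}e^{i\pi x(x+N)/N}. \tag{11}
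$$

This is unitary because $\sum_xc_{x+s}\bar c_x=0$ for $s\ne0$.

**Theorem 1.** *The channel (11) has $K(U)\le2\log N+2nN2^{-n/2}$. For all $A,D$ with at least $2m$ qubits each,*

$$
\sqrt{F(A,D)}\le N^{-1/2}+(N+1)\,2^{-m/2}.
$$

*Proof.* For $s\ne0$, the permutation $g^s$ has no fixed site. The first claim therefore follows from Lemmas 1 and 2.

By monotonicity we may take $a=m$ and $d=2m$. The diagonal part of $UPU^\dagger=\sum_{x,y}c_x\bar c_y\,g^xPg^{-y}$ is $\bar P=N^{-1}\sum_xg^xPg^{-x}$. For $s\neq0$, a Pauli string on $A$ that is invariant under $g^s$ is constant on the cycles of $g^s$. At most $4^{m/2}$ strings have this property. Averaging over $P$,

$$
\mathbb E_P\|\bar P\|_2^2=\frac1N\sum_s\Pr\big[g^sPg^{-s}=P\big]\le\frac1N+2^{-m}.
$$

Each off-diagonal term is a multiple of $P'g^{x-y}$, where $P'$ acts on at most $m$ sites. Apply Lemma 1 to $m$ sites of $D$ on which $P'$ is trivial. This gives $\|\mathcal P_C(P'g^{x-y})\|_2\le2^{-m/2}$. The moduli of the coefficients sum to at most $N$, so the claim follows from (9) and the triangle inequality. ∎

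For any $\epsilon>1/N$, this channel satisfies the hypothesis of (5) once $k$ is large. Thus no lower bound on $K(U)$ that depends on $\epsilon$ alone can exceed $2\log(\lfloor1/\epsilon\rfloor+1)$.

## 3 Butterfly effect implies $2\log(1/\epsilon)$ bits of scrambling

We now show that no channel scrambles appreciably less than these examples.

**Theorem 2.** *Fix $k\ge1$, $0<\epsilon<1$ and $\eta>0$, and let $n$ be sufficiently large in terms of them. If a unitary $U$ on $n$ qubits has $F(A,D)\le\epsilon$ for all disjoint $A,D$ of size $k$, then*

$$
K(U)\ge2\log(1/\epsilon)-\eta .
$$

Eq. (3) says that an output set which omits $k$ suitable qubits misses $\log(1/\epsilon)$ bits about a block of $k$ inputs. We will find one block that is sent into $C$ and another that is sent into $D$. Their losses then add.

### 3.1 Weak scrambling localizes information

Write $K=K(U)$. For every input set $X$ and output set $Z$, with $Z^c$ the remaining outputs,

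$$
2|X|-K\le I(X:Z)+I(X:Z^c)\le2|X|. \tag{12}
$$

The first inequality is the definition of $K$. The second holds because $I(X:Z)=|X|+|Z|-S_{XZ}$ is supermodular in $Z$, by strong subadditivity.

Let $Z_1,Z_2$ be disjoint output sets. Supermodularity applied to their complements gives

$$
I(X:Z_1^c)+I(X:Z_2^c)\le2|X|+I\big(X:(Z_1Z_2)^c\big)\le4|X|-I(X:Z_1Z_2).
$$

Using (12) on the left, we find that information is nearly additive:

$$
I(X:Z_1Z_2)\le I(X:Z_1)+I(X:Z_2)+2K. \tag{13}
$$

The next lemma holds for every unitary channel. It is proved in Appendix A.

**Lemma 3.** *There is a function $M$, independent of $n$ and $U$, with the following property. For every input set $X$, the outputs can be partitioned into $J,Z_1,Z_2$ with $|J|\le M(|X|)$, such that each $Z_i$ has a measurement whose outcome $z_i$ satisfies*

$$
I(X:z_i)\ge I(X:Z_i)-\tfrac12 .
$$

This resembles the emergent classicality theorems of [7, 8], in which small fragments outside a bounded exceptional region carry only classical information. Here the two fragments cover almost the whole output. Our proof relies on the output being maximally mixed.

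**Lemma 4.** *The set $J$ of Lemma 3 satisfies $I(X:J^c)\le4K+2$.*

*Proof.* The outcome $z_i$ is independent of $Z_i^c$, because the output is maximally mixed. Hence

$$
I(X:Z_i^c)\le I(Xz_i:Z_i^c)=I(X:Z_i^c\,|\,z_i)\le2S(X|z_i)=2|X|-2I(X:z_i).
$$

By (12) and Lemma 3,

$$
K\ge2I(X:z_i)-I(X:Z_i)\ge I(X:Z_i)-1 .
$$

Now apply (13). ∎

The bound in Lemma 4 does not grow with $|X|$. In a weakly scrambling channel, almost all the information about a large input set thus lands in an output set whose size is independent of $n$.

### 3.2 Choosing the partition

*Proof of Theorem 2.* Let $L=\log(1/\epsilon)$. We may assume $K\le2L$. The inputs are independent, so for disjoint input sets $X_j$ and any other system $Z$,

$$
\sum_jI(X_j:Z)\le I\Big(\bigcup_jX_j:Z\Big). \tag{14}
$$

Fix an integer $\ell\ge2(10L+2)/\eta$. Let $X$ be any set of $k\ell$ inputs, and let $X^c$ be the other inputs. Enlarge the set $J$ of Lemma 3 to a set $D$ of $d=M(k\ell)+2k$ outputs, and let $C=D^c$. By purity, (12) and Lemma 4,

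$$
I(X:CX^c)=2|X|-I(X:D)\le K+I(X:C)\le5K+2 .
$$

Divide $X$ into $\ell$ blocks of size $k$. By (14), some block $A_2$ has

$$
I(A_2:CX^c)\le\eta/2. \tag{15}
$$

We also have $I(X^c:DX)=I(X^c:D|X)\le2d$, and $d$ is independent of $n$. The set $X^c$ contains $\lfloor n/k\rfloor-\ell$ disjoint blocks of size $k$. For large $n$, (14) therefore gives a block $A_1\subset X^c$ with

$$
I(A_1:DX)\le\eta/2. \tag{16}
$$

The set $D$ contains $k$ sites disjoint from $A_1$, and $C$ contains $k$ sites disjoint from $A_2$. So $F(A_1,D)$ and $F(A_2,C)$ are at most $\epsilon$. By (3), both $I(A_1:C)$ and $I(A_2:D)$ are at most $2k-L$.

Take $A=A_1A_2$. The chain rule, together with (15) and (16), gives

$$
\begin{aligned}
I(A:C)&\le I(A_1:C)+I(A_2:CA_1)\le2k-L+\eta/2,\\
I(A:D)&\le I(A_2:D)+I(A_1:DA_2)\le2k-L+\eta/2 .
\end{aligned}
$$

Since $a=2k$, Eq. (2) yields $-I_3\ge2L-\eta$. ∎

## 4 Expander model

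The examples of §2.3 exhibit the butterfly effect only on average. In (11), for instance, the product of Pauli $Z$ operators around a cycle of $g$ is conserved. We now present a model in which correlators decay operator by operator.

**Theorem 3.** *There are absolute constants $r$, $n_1$ and $0<\lambda<1$ with the following property. For every sufficiently large multiple $n$ of $n_1$, there is an $n$-qubit unitary $U_F$ such that, for all positive integers $p,t$ with $pt\le(\log n)/(8r)$:*

*(a) $K(U_F^t)\le2rt+1$.*

*(b) Let $V_1,W_1,\dots,V_p,W_p$ be traceless operators of norm at most one, whose support sizes sum to at most $9n/10$. With $V(t)=U_F^{-t}VU_F^t$,*

$$
\big|\tau\big(V_1(t)\,W_1\cdots V_p(t)\,W_p\big)\big|\le4^p\lambda^{\lfloor t/2\rfloor}.
$$

The supports may overlap, and the operators may depend on $U_F$. Taking $p=2$ and $t=O(\log(2/\epsilon))$ gives (6).

### 4.1 The Floquet operator

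The building block is a quantum expander made of swap channels.

**Lemma 5.** *There are absolute constants $r$, $n_1$ and $\kappa>0$ such that, for every sufficiently large multiple $n$ of $n_1$, there are swap channels $g_1,\dots,g_r$ with $g_j^2=I$ and the following properties.*

*(i) For $x\in\{0,1\}^r$ put $g^x=g_1^{x_1}\cdots g_r^{x_r}$. If $x\ne y$, then $(g^x)^\dagger g^y$ and $g^x(g^y)^\dagger$ have no fixed site.*

*(ii) Every traceless $O$ has $\max_j\|g_jOg_j-O\|_2\ge\kappa\|O\|_2$.*

Appendix B derives this from Kassabov's expanding generators for the symmetric groups [9]. It draws on the ideas of obtaining expanders from semidirect products [10] and quantum expanders from Cayley graphs [11].

Let $R$ be a uniformly random qubit permutation, chosen once, and define

$$
U_F=R\;e^{i\pi g_1/4}\cdots e^{i\pi g_r/4}. \tag{17}
$$

Each $g_j$ in Appendix B is a product of $n/2$ disjoint two-qubit involutions. To apply $e^{i\pi g_j/4}$, record their eigenvalues in $n/2$ ancillas, apply a phase to the parity, and uncompute. So $U_F$ needs $O(n)$ two-qubit gates and depth $O(\log n)$.

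Since $e^{i\pi g/4}=(I+ig)/\sqrt2$, the evolution is a superposition of $N=2^{rt}$ swap channels:

$$
U_F^t=\sum_{\mathbf x}c_{\mathbf x}h_{\mathbf x},\qquad h_{\mathbf x}=Rg^{x(t)}\cdots Rg^{x(1)},\qquad|c_{\mathbf x}|^2=1/N. \tag{18}
$$

The diagonal part of the evolution of an operator is $N^{-1}\sum_{\mathbf x}h_{\mathbf x}Oh_{\mathbf x}^\dagger=\Phi^t(O)$, where

$$
\Phi(O)=R\,\big(\mathcal E_1\cdots\mathcal E_r(O)\big)\,R^\dagger,\qquad\mathcal E_j(O)=\tfrac12(O+g_jOg_j).
$$

This map contracts traceless operators. To see this, set $\Delta=\|O\|_2^2-\|\Phi(O)\|_2^2$. The $\mathcal E_j$ are orthogonal projections, so $\Delta$ is the sum of the squared lengths of the $r$ successive steps. Every intermediate operator thus lies within $\sqrt{r\Delta}$ of $O$. For each $j$, one of them commutes with $g_j$, so $\|g_jOg_j-O\|_2\le2\sqrt{r\Delta}$. Property (ii) now gives

$$
\|\Phi(O)\|_2\le\lambda\|O\|_2,\qquad\lambda=\big(1-\kappa^2/(4r)\big)^{1/2}, \tag{19}
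$$

for traceless $O$. The adjoint $\Phi^*$ obeys the same bound. Both maps preserve the trace, and neither increases the operator norm.

### 4.2 Branches stay far apart

The next lemma is proved in Appendix C by the exposure argument of Broder and Shamir [12].

**Lemma 6.** *Let $w=\pi_mR^{e_m}\cdots\pi_1R^{e_1}\pi_0$, where $1\le m\le n/2$, $e_i=\pm1$, and the $\pi_i$ are deterministic permutations of the sites. Suppose that, for $1\le i<m$, the permutation $\pi_i$ has no fixed point whenever $e_i\ne e_{i+1}$. Then the expected number of fixed points of $w$ is at most $2m^2$.*

Consider two distinct branches of equal duration, and cancel their common factors.

* In $h_{\mathbf x}h_{\mathbf y}^\dagger$, a nonempty run of letters $R$ is followed by a run of letters $R^{-1}$.
* In $h_{\mathbf x}^\dagger h_{\mathbf y}$, a run of letters $R^{-1}$ is followed by a run of letters $R$. Both runs may be empty.

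Deterministic factors stand between the letters. In each case the factor between the two runs has no fixed site, by property (i).

For $t\ge2$, put $t_1=\lfloor t/2\rfloor$ and $t_2=t-t_1$, and consider the alternating products

$$
\prod_{i=1}^p\big(h_{\mathbf x_i}^\dagger h_{\mathbf y_i}\big)\big(h_{\mathbf x_i'}h_{\mathbf y_i'}^\dagger\big),\qquad\mathbf x_i\ne\mathbf y_i,\quad\mathbf x_i'\ne\mathbf y_i'. \tag{20}
$$

The unprimed branches have duration $t_2$, and the primed ones have duration $t_1$. In (20), the exponent of $R$ changes sign only across a factor with no fixed site. So Lemma 6 applies, with $m\le2pt$. It also applies to $h_{\mathbf x}^\dagger h_{\mathbf y}$ for distinct branches of duration $t$, unless no letter $R$ survives. In that case there is no fixed site at all.

For each allowed pair $(p,t)$ there are at most $2\cdot2^{2rpt}\le2n^{1/4}$ words of these two kinds. The expected total number of their fixed sites, summed over all allowed pairs, is $O(n^{1/4}\log^4n)$. By Markov's inequality we can choose $R$ so that each word has at most $\sqrt n$ fixed sites. We fix such an $R$.

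### 4.3 Slow scrambling and decay of correlators

*Proof of Theorem 3.* By Lemma 1, distinct branches in (18) have overlap at most $2^{-(n-\sqrt n)/2}$. Since $N\le n^{1/8}$, Lemma 2 gives (a).

Part (b) is trivial for $t=1$. For $t\ge2$, move all the operators to the middle time. The correlator becomes $\tau(O_1\cdots O_{2p})$, whose factors alternate between

$$
\begin{aligned}
U_F^{-t_2}V_iU_F^{t_2}&=(\Phi^*)^{t_2}(V_i)+\sum_{\mathbf x\ne\mathbf y}\bar c_{\mathbf x}c_{\mathbf y}\,h_{\mathbf x}^\dagger V_ih_{\mathbf y},\\
U_F^{t_1}W_iU_F^{-t_1}&=\Phi^{t_1}(W_i)+\sum_{\mathbf x\ne\mathbf y}c_{\mathbf x}\bar c_{\mathbf y}\,h_{\mathbf x}W_ih_{\mathbf y}^\dagger .
\end{aligned}
$$

Let $O_j^\circ$ denote the off-diagonal sum in $O_j$. Then $\|O_j^\circ\|\le2$, and $\|O_j-O_j^\circ\|_2\le\lambda^{t_1}$ by (19). Replacing the factors one at a time gives

$$
\big|\tau(O_1\cdots O_{2p})-\tau(O_1^\circ\cdots O_{2p}^\circ)\big|\le\sum_{j=1}^{2p}2^{j-1}\lambda^{t_1}=(4^p-1)\lambda^{t_1}. \tag{21}
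$$

Now expand $O_1^\circ\cdots O_{2p}^\circ$ and move all the swap channels to the right. Conjugation by a swap channel preserves the size of a support. Each term is therefore a coefficient times $Oh$, where $h$ has the form (20), $\|O\|\le1$, and $O$ acts trivially on at least $n/10$ sites. The moduli of the coefficients sum to at most $2^{rpt}\le n^{1/8}$. By Lemma 1,

$$
\big|\tau(O_1^\circ\cdots O_{2p}^\circ)\big|\le n^{1/8}\,2^{-(n/10-\sqrt n)/2}.
$$

For large $n$ this is at most $\lambda^{t_1}$, because $t_1\le\log n$. Adding it to (21) proves (b). ∎

The vanishing of the alternating off-diagonal products is a finite-size form of Voiculescu's freeness with amalgamation [13].

## 5 Operator entanglement

For a set $X$ of sites, let $S(X)$ be the entropy $S_{AC}$ with $A$ and $C$ both equal to $X$. This is the operator entanglement of $U$ across the cut. The channel (10) has $S(X)\le2$ for every $X$, although all its OTO averages between distinct single sites are minimal. For pairs of sites, bounded entanglement is no longer possible.

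**Theorem 4.** *(a) Suppose that $F(A,A^c)\le\frac1{16}+\epsilon$ for every set $A$ of two sites. Then the mean of $S(X)$ over all $2^n$ sets $X$ satisfies*

$$
\mathbb E\,S(X)\ge\big(1-O(\sqrt\epsilon)\big)\log\log n-O(1).
$$

*(b) Fix $k\ge1$ and $0<\epsilon<1$. For all sufficiently large $n$, there is a unitary that satisfies the hypothesis of (a) and has*

$$
S(X)\le\log\log n+\log(k/\epsilon)+O(1)\quad\text{for every }X .
$$

*It also satisfies $|\tau(U^\dagger VU\,W\,U^\dagger VU\,W)|\le\epsilon$ for all traceless $V,W$ of norm at most one that are supported on disjoint sets of at most $k$ sites.*

*All implied constants are absolute.*

There is a classical analogue. About $\log\log n$ random bits are sufficient [14] and necessary [15] to generate $n$ bits that are nearly pairwise independent. Part (a) is proved in Appendix D. The construction for (b) is short.

*Proof of (b).* Let $m=\lceil4\epsilon^{-1}(2k\ln(4n)+\ln16)\rceil$. Take $m$ Jordan–Wigner Majorana strings, and conjugate them all by one uniformly random Clifford unitary. This gives anticommuting Hermitian Pauli operators $\Gamma_1,\dots,\Gamma_m$. Put

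$$
U=m^{-1/2}\sum_\alpha\Gamma_\alpha .
$$

This is a Hermitian unitary. It is a sum of $m$ product operators, so $S(X)\le\log m$ for every $X$.

For a Pauli string $P\ne I$, write $P\Gamma_\alpha P=s_\alpha(P)\Gamma_\alpha$, and let $b(P)=m^{-1}\sum_\alpha s_\alpha(P)$. The signs are distributed as the commutation signs of a uniformly random nonidentity string with $m$ fixed independent strings. Each sign pattern thus has probability at most $2\cdot2^{-m}$. Hoeffding's inequality gives $\Pr[b(P)^2>\epsilon/2]\le4e^{-m\epsilon/4}$.

There are at most $(4n)^{2k}$ strings of weight at most $2k$. Also, a product of two or four distinct $\Gamma$'s is, up to phase, a uniformly random nonidentity string. By a union bound, for large $n$ we can arrange that

* $b(P)^2\le\epsilon/2$ for every $P\ne I$ of weight at most $2k$;
* every product of two or four distinct $\Gamma$'s has weight greater than $2k$.

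If $P\neq I$ is supported on a pair $A$, it follows that $\mathcal P_A(UPU)=b(P)P$. Then (9) gives the hypothesis of (a).

Next, let $P,P'$ and $Q,Q'$ be nonidentity strings on the two disjoint sets. A term of $\tau(UQU\,P\,UQ'U\,P')$ survives only if its four $\Gamma$'s cancel in pairs, $P=P'$ and $Q=Q'$. Using

$$
\tau(\Gamma_\alpha\Gamma_\beta\Gamma_\mu\Gamma_\nu)=\delta_{\alpha\beta}\delta_{\mu\nu}-\delta_{\alpha\mu}\delta_{\beta\nu}+\delta_{\alpha\nu}\delta_{\beta\mu},
$$

we find

$$
\tau(UQU\,P\,UQU\,P)=b(Q)^2-b(PQ)^2+b(P)^2 .
$$

This has modulus at most $\epsilon$. Expanding $V$ and $W$ in Pauli strings bounds their correlator by $\epsilon\|V\|_2^2\|W\|_2^2$. ∎

## 6 Discussion

We have found that the amount of scrambling implied by the butterfly effect is set by how small the correlators become. Decay of the averages to $\epsilon$ forces $2\log(1/\epsilon)$ bits in a large system. Requiring the same decay for every operator on a fifth of the system changes this by at most a constant factor. In particular, bounds on these correlators can certify an extensive tripartite information only if they are superpolynomially small in $n$, or at least smaller than the inverse power of $n$ reached in Theorem 3.

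This is consistent with the use of OTO decay in the Hayden–Preskill problem [16], where a message of a few qubits is to be recovered. That task needs only a few bits of tripartite information.

Our results are for infinite temperature, and our examples are not spatially local. We do not know whether a time-independent lattice Hamiltonian can combine the decay of all local OTO correlators with a subextensive $K(U)$. Theorem 2 also leaves two questions. Its proof needs $n$ to be very large in terms of $k$ and $\epsilon$, and it produces one specially chosen partition. It would be interesting to know whether a typical equal partition already carries $2\log(1/\epsilon)$ bits.

## A Proof of Lemma 3

We use two published results.

* **Almost commuting matrices** ([17], Theorem 3, following Glebsky). For every $q$ and $\delta>0$ there is a $\delta'>0$, independent of dimension, with the following property. If $q$ Hermitian contractions have all commutators at most $\delta'$ in the normalized norm $\|\cdot\|_2$, then they lie within $\delta$ in that norm of $q$ commuting Hermitian matrices.
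* **Continuity of conditional entropy** [18]. If $\mathrm{tr}|\rho-\rho'|=\gamma\le1$, then the values of $S(X|Z)$ in the two states differ by at most $4\gamma|X|+2H(\gamma,1-\gamma)$.

#### Reduction to commutators

For each Pauli string $P$ on $X$, let $O_P=UPU^\dagger$. For any output set $Z$,

$$
\rho_{XZ}=2^{-|X|-|Z|}\sum_PP^T\otimes\mathcal P_ZO_P .
$$

The operators $\mathcal P_ZO_P$, regarded as acting on $Z$, are Hermitian contractions. Suppose they lie within $\delta$ of commuting Hermitian matrices, and measure $Z$ in a common eigenbasis of the latter. This dephasing changes each $\mathcal P_ZO_P$ by at most $\delta$ in $\|\cdot\|_2$. It therefore changes $\rho_{XZ}$ by at most $4^{|X|}\delta$ in trace norm. If $\delta$ is small in terms of $|X|$, at most half a bit of mutual information is lost.

So it suffices to make every $\|[\mathcal P_{Z_i}O_P,\mathcal P_{Z_i}O_{P'}]\|_2$ smaller than a number $\delta'$ that depends only on $|X|$.

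#### Spread-out operators of low weight nearly commute

For $G=\sum_SG_S\,S$, expanded in Pauli strings, let $\mathrm{Inf}_y(G)$ be the sum of $|G_S|^2$ over the strings acting nontrivially at the site $y$. Suppose that $G$ and $G'$ contain only strings of weight at most $w$, that $\|G\|_2,\|G'\|_2\le1$, and that $\mathrm{Inf}_y(G)\le\theta$ for all $y$. We claim that

$$
\|[G,G']\|_2^2\le4\cdot64^w\,w\,\theta. \tag{22}
$$

Write each pair of strings uniquely as $S=S_0\Lambda$ and $T=T_0\Lambda$, where $\Lambda$ is their restriction to the sites on which they agree. Then $[S,T]=[S_0,T_0]$, so

$$
[G,G']=\sum_{S_0,T_0}\Big(\sum_\Lambda G_{S_0\Lambda}G'_{T_0\Lambda}\Big)[S_0,T_0].
$$

A term is nonzero only if the supports of $S_0$ and $T_0$ overlap. Up to phase, $[S_0,T_0]$ is then zero or twice a string whose support is the union of their supports. Each such string arises from at most $4^{2w}$ pairs $(S_0,T_0)$. Moreover, a string of weight at most $w$ has at most $2^w$ restrictions. Two applications of Cauchy–Schwarz give

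$$
\|[G,G']\|_2^2\le4\cdot16^w\cdot4^w\sum_{S,T\text{ overlapping}}|G_S|^2|G'_T|^2\le4\cdot64^w\sum_y\mathrm{Inf}_y(G)\,\mathrm{Inf}_y(G').
$$

Since $\sum_y\mathrm{Inf}_y(G')\le w$, this proves (22).

#### Choosing the three sets

Split $O_P=O_P^{\le w}+O_P^{>w}$ according to weight. Let $J$ consist of the sites $y$ with $\mathrm{Inf}_y(O_P^{\le w})>\theta$ for some $P$. Then $|J|\le4^{|X|}w/\theta$.

Assign the other sites to $Z_1$ or $Z_2$ independently and uniformly. A string of weight greater than $w$ is supported inside one of these two sets with probability at most $2^{-w}$. Hence some assignment has

$$
\sum_{i,P}\|\mathcal P_{Z_i}O_P^{>w}\|_2^2\le4^{|X|}2^{-w}=:\beta^2 .
$$

The operators $\mathcal P_{Z_i}O_P^{\le w}$ satisfy the hypotheses of (22). Let $\Xi=[\mathcal P_{Z_i}O_P,\mathcal P_{Z_i}O_{P'}]$. Hölder's inequality gives

$$
\|\Xi\|_1\le2\cdot8^w\sqrt{w\theta}+4\beta,\qquad\|\Xi\|_2^2\le\|\Xi\|\,\|\Xi\|_1\le2\|\Xi\|_1 .
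$$

Choose $w$ large and then $\theta$ small, both in terms of $|X|$ only. This makes $\|\Xi\|_2\le\delta'$. ∎

## B Proof of Lemma 5

Kassabov [9] proved that there are absolute constants $r_0$ and $\kappa_0>0$ such that every sufficiently large symmetric group $\mathrm{Sym}(m)$ has $r_0$ generators with Kazhdan constant at least $\kappa_0$. That is, in any unitary representation, a vector moved by at most $\delta$ by each generator lies within $\delta/\kappa_0$ of an invariant vector. Every permutation is a product of two involutions, where we count the identity as an involution. So the same holds, with $\kappa_0/2$, for a list of $2r_0$ involutions.

#### The generators

Put $r=2r_0+6$ and $q=3^{r+1}+2$. Let $\mathcal G$ be the dihedral group of maps $z\mapsto\pm z+b$ on $\mathbb Z_q$, with identity element $e$. Consider the reflections

$$
\gamma_j(z)=3^j-z,\qquad j=1,\dots,r .
$$

Since $\gamma_2\gamma_1$ is translation by $6$ and $\gcd(6,q)=1$, the first two reflections generate $\mathcal G$.

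The $2^r$ products $\gamma_1^{x_1}\cdots\gamma_r^{x_r}$ are distinct. Indeed, such a product sends $0$ to the alternating sum of the selected powers of $3$. These sums have modulus less than $q/2$, and they are distinct by the uniqueness of balanced ternary expansions.

Let $n_1=4q$, and label the sites by $\{1,\dots,m\}\times\mathcal G$, where $m=n/(2q)$ is even. Let $T_\gamma$ be the qubit permutation that multiplies the second coordinate on the left by $\gamma$. Let $\mathrm{Sym}(m)$ act on the first coordinate. For a single-qubit unitary $u$, let $u_{H,\gamma}$ denote $u$ applied to every site of $H\times\{\gamma\}$. Let $\Omega$ be a single-qubit Clifford unitary that cycles the Pauli matrices $X\to Y\to Z\to X$.

We take three kinds of generators:

* $g_j=T_{\gamma_j}$ for $j=1,2$;
* $g_j=s\,T_{\gamma_j}$ for the next $2r_0$ values of $j$, where $s$ runs over the involutions above;
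* $g_j=u_{H,e}\,T_{\gamma_j}\,u_{H,e}^\dagger$ for the last four values of $j$, where $u\in\{X,\Omega\}$ and $H$ is $\{1\}$ or $\{1,\dots,m/2\}$.

Each is a swap channel with $g_j^2=I$. The permutation of $g^x$ multiplies the second coordinate by $\gamma_1^{x_1}\cdots\gamma_r^{x_r}$. This proves (i).

#### Expansion

Suppose that conjugation by each $g_j$ moves $O$ by at most $\delta$ in $\|\cdot\|_2$. Call a family of unitaries *controlled* if conjugation by any member moves $O$ by at most an absolute constant times $\delta$. Inverses, phase multiples and products of boundedly many controlled unitaries are controlled.

The group $\mathcal G$ has bounded size, so all $T_\gamma$ are controlled. Hence so are the involutions $s$. By the Kazhdan property, all of $\mathrm{Sym}(m)$ is controlled.

For a generator of the third kind, $g_jT_{\gamma_j}=u_{H,e}\,u_{H,\gamma_j}^\dagger$. For a given $H$, the two operators of this form overlap only on $H\times\{e\}$. Their group commutator is $(X\Omega X\Omega^\dagger)_{H,e}$, which equals $Z_{H,e}$ up to phase. Conjugating it by the operator with $u=\Omega$ gives $X_{H,e}$. Conjugating further by $T_\gamma$ and by $\mathrm{Sym}(m)$, we see that $X_{H,\gamma}$ and $Z_{H,\gamma}$ are controlled for every $\gamma$ and every $H$ of size $1$ or $m/2$.

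Every subset of $\{1,\dots,m\}$ is the symmetric difference of two sets of size $m/2$ and at most one singleton. So every Pauli string on the $n$ qubits is, up to phase, a product of at most $6|\mathcal G|$ of these operators. All Pauli strings are therefore controlled.

For traceless $O$, the average of $POP$ over all Pauli strings is zero. It follows that $\|O\|_2$ is at most an absolute constant times $\delta$, which is (ii). ∎

## C Proof of Lemma 6

Fix a site $v$ and follow its trajectory

$$
v_0=\pi_0v,\qquad u_i=R^{e_i}v_{i-1},\qquad v_i=\pi_iu_i,
$$

revealing values of $R$ only as they are needed. Call step $i$ *fresh* if $R^{e_i}v_{i-1}$ has not already been revealed. The first step is fresh. If the first $i$ steps are fresh, then, given the earlier history, $u_i$ is uniform on $n-i+1\ge n/2$ values.

Step $i+1$ fails to be fresh only if $v_i$ is one of the $i$ points at which $R^{e_{i+1}}$ is already known. Of these, $i-1$ were determined before step $i$. The last is $v_{i-1}$ if $e_{i+1}=e_i$, and this too was determined before step $i$. Otherwise the last is $u_i$, and $v_i\ne u_i$ because $\pi_i$ has no fixed point. So the conditional probability of failure is at most $2i/n$.

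If all the steps are fresh, then $v_m=v$ has conditional probability at most $2/n$. Altogether,

$$
\Pr[wv=v]\le\frac2n\Big(1+\sum_{i<m}i\Big)\le\frac{2m^2}{n}.
$$

Summing over $v$ proves the lemma. ∎

## D Proof of Theorem 4(a)

Regard $|U\rangle$ as a state of $n$ four-dimensional sites, each consisting of one input and one output qubit. Let $\sigma=P\otimes Q$ be one of the $15$ nonidentity Pauli operators of a site. For $i\ne j$,

$$
\langle\sigma_i\sigma_j\rangle=\pm\tau(Q_iQ_j\,UP_iP_jU^\dagger).
$$

This vanishes if $P$ or $Q$ is the identity. Otherwise, by (9), its square is at most $16F(A,A^c)-1$, with $A=\{i,j\}$. Thus

$$
|\langle\sigma_i\sigma_j\rangle|\le4\sqrt\epsilon. \tag{23}
$$

For $\nu\ge1$, let $w_X(\nu)$ be the sum of those eigenvalues of $\rho_X$ that are at least $1/\nu$. We will show that, for uniformly random $X$,

$$
\mathbb E\,w_X(\nu)=O\big(\sqrt\epsilon+\nu/\log n\big). \tag{24}
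$$

This suffices. We have $S(X)=\int_0^\infty(1-w_X(2^s))\,ds$, and restricting the integral to $s\le\log\log n$ gives the theorem.

#### Large Schmidt coefficients are correlated with single sites

For $i\notin X$, define the operators on $X$

$$
T_{i\sigma}=\mathrm{tr}_i(\rho_{Xi}\,\sigma_i),\qquad v_{i\sigma}=T_{i\sigma}(\rho_X+1/\nu)^{-1/2}.
$$

In this appendix we write $|v|^2=\mathrm{tr}\,v^\dagger v$. Put $u=1/(4\nu)$ and

$$
f(\rho)=\mathrm{tr}\,\rho\ln(1+\rho/u)=\int_u^\infty\mathrm{tr}\Big[\frac\rho s-1+\frac{s}{\rho+s}\Big]ds .
$$

Let $\omega=\rho_X\otimes I/4$, so that $\Delta=\rho_{Xi}-\omega=\frac14\sum_\sigma T_{i\sigma}\otimes\sigma$. With $G=(\omega+s)^{-1}$, the resolvent identity reads

$$
(\rho_{Xi}+s)^{-1}-G=-G\Delta G+G\Delta(\rho_{Xi}+s)^{-1}\Delta G .
$$

The first term on the right is traceless, because $\mathrm{tr}_i\Delta=0$. The second has trace at most $s^{-1}\mathrm{tr}(G^2\Delta^2)$. Integrating,

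$$
f(\rho_{Xi})-f(\omega)\le\mathrm{tr}\big[(\omega+u)^{-1}\Delta^2\big]=\sum_\sigma|v_{i\sigma}|^2 .
$$

On the other hand,

$$
f(\rho_X)-f(\omega)=\mathrm{tr}\,\rho_X\ln\frac{1+4\nu\rho_X}{1+\nu\rho_X}\ge\ln(5/2)\,w_X(\nu).
$$

Fix $i$, and let $X$ be uniform among the sets not containing $i$. Then $X\cup\{i\}$ is distributed as $X^c$. The state is pure, so $f(\rho_{Xi})$ and $f(\rho_X)$ have the same mean. Also $w_X=w_{X^c}$, so conditioning on $i\notin X$ does not change the mean of $w_X$. Averaging over $i$, we obtain, for uniformly random $X$,

$$
\ln(5/2)\;\mathbb E\,w_X(\nu)\le\frac2n\,\mathbb E\sum_\sigma\sum_{i\notin X}|v_{i\sigma}|^2. \tag{25}
$$

#### A small Schmidt space cannot be correlated with many sites

Fix $X$ and $\sigma$, and write $v_i=v_{i\sigma}$. Measure $\sigma_i$ on every site outside $X$. Let $y=(y_i)$ be the string of outcomes $\pm1$, and let $\rho^y$ be the conditional state of $X$. Then

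$$
v_i=\mathbb E_y[y_i\,\xi_y],\qquad\xi_y=\rho^y(\rho_X+1/\nu)^{-1/2},\qquad|\xi_y|^2\le\nu .
$$

For any real function $\phi(y)$,

$$
\big|\mathbb E_y[\phi\,\xi_y]\big|^2\le\mathbb E_y\,\phi^2. \tag{26}
$$

To see this, put $T=\mathbb E_y[\phi\rho^y]$. The block matrix $\begin{pmatrix}\rho_X+1/\nu&T\\T&\mathbb E_y[\phi^2\rho^y]\end{pmatrix}$ is positive semidefinite. Taking the trace of its Schur complement gives (26).

We now use Maurey's sampling argument [19]. Draw $m$ independent outcomes $y^1,\dots,y^m$, and put $\hat v_i=m^{-1}\sum_\ell y_i^\ell\,\xi_{y^\ell}$. Then $\mathbb E|v_i-\hat v_i|^2\le\nu/m$, so some sample has

$$
\sum_{i\notin X}|v_i-\hat v_i|^2\le n\nu/m .
$$

Group the sites into at most $2^m$ classes according to the signs $(y_i^1,\dots,y_i^m)$. The vector $\hat v_i$ is constant on each class $\mathcal C$. Let $\bar v$ be the mean of $v_i$ over $\mathcal C$. Apply (26) with $\phi$ equal to the mean of $y_i$ over $\mathcal C$. Together with (23), this gives $|\bar v|^2\le1/|\mathcal C|+4\sqrt\epsilon$. The mean minimizes the sum of squared distances, so

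$$
\sum_{i\in\mathcal C}|v_i|^2=|\mathcal C|\,|\bar v|^2+\sum_{i\in\mathcal C}|v_i-\bar v|^2\le1+4\sqrt\epsilon\,|\mathcal C|+\sum_{i\in\mathcal C}|v_i-\hat v_i|^2 .
$$

Summing over the classes,

$$
\sum_{i\notin X}|v_i|^2\le2^m+4\sqrt\epsilon\,n+n\nu/m .
$$

Take $m=\lceil\frac12\log n\rceil$ and substitute into (25). This proves (24). ∎
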